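# The Learning Power of Decentralized SGD at Large Batch Size and Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized stochastic gradient descent (SGD) has been observed to tolerate larger batches than synchronous training by allreduce. We ask whether the two differ in what they can learn when each may use its best network, initialization and learning rates. Our model has ReLU networks, fresh examples, clipped gradients, stochastically rounded weights and $L$ learners that advance in lock step, at a cost per learner that is subpolynomial in $L$. In this model, allreduce SGD learns exactly what is efficiently learnable from statistical queries, in line with earlier work. Delay-by-one training and the fixed ring learn exactly the problems that have efficient *replicable* algorithms. The randomly permuted ring learns everything that is efficiently learnable. For fixed symmetric mixing matrices with positive diagonal and nonzero entries bounded below, one ball-growth parameter gives the replicable class when it is polynomial in $L$, and the full class when it is subpolynomial. We also separate the four strategies unconditionally on $n$-bit parities. With a constant local batch, polynomial size and precision, and $L$ between a large polynomial in $n$ and $2^n$, the optimal number of iterations is $\Theta(\log n)$ for the random ring, $\Theta(\sqrt n)$ for the fixed ring and $\Theta(n)$ for delay-by-one. Allreduce needs at least $\sqrt L/\mathrm{poly}(n)$. The lower bounds hold for every network, while the upper bounds use purpose-built ones.

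## I. Introduction

Data parallel training scales by adding learners, and each added learner enlarges the total batch. The value of a distributed strategy therefore depends on how it behaves when that batch is very large. Cui et al. [1] compared synchronous training by allreduce (SDPSGD) with three forms of asynchronous decentralized parallel SGD (ADPSGD): fixed mixing on a ring (FM), random mixing on a ring that is reshuffled at each iteration (RM), and delay-by-one (D1D). At a large batch size, all three reached a lower held-out loss than SDPSGD, even after the learning rate of SDPSGD was reduced. The case of D1D is the most surprising, because D1D also performs a full allreduce at every iteration. Cui et al. attributed the gain to the learners evaluating gradients at different models.

The standard convergence theory does not describe such a gain. In [2]–[4], disagreement between learners is an error term, and the aim is to recover the synchronous rate. In [5], disagreement was shown to smooth the loss over one step, assuming that it is Gaussian. In [6], decentralized SGD was related to sharpness-aware minimization, and in [7] disagreement was controlled so as to reach flatter minima. These works identify effects on a given loss. They leave open whether synchronous training could match decentralized training after a change of architecture, initialization or schedule.

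For a single model, questions of this kind have precise answers. Abbe and Sandon [8] showed that SGD on a suitably constructed network can emulate any efficient learning algorithm. Abbe et al. [9] showed that this power is lost when the batch is large relative to the arithmetic precision. SGD is then equivalent to learning from statistical queries (SQ) [10], which cannot efficiently learn parities. Queries on several examples at once were studied in [11], [12]. A separate line of work concerns replicable algorithms, which return the same hypothesis on two independent samples when their internal coins are shared [13]–[16].

In this paper we determine the learning power of the four strategies of [1], as given by their lock-step pseudocode, with clipped gradients and stochastic rounding. We require a method to work for every number $L$ of learners at a cost per learner subpolynomial in $L$. Writing $\mathsf{REP}$ for efficient replicable learning and $\mathsf{PAC}$ for unrestricted efficient learning, we prove

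$$
\text{SDPSGD}=\mathsf{SQ}\ \subsetneq\ \text{D1D}=\text{FM}=\mathsf{REP}\ \subseteq\ \text{RM}=\mathsf{PAC}.
$$

The first equality adapts [9] to our model. The last inclusion is known to be strict under a cryptographic assumption. To our knowledge, the characterizations of the three decentralized strategies are new. We extend the result on FM to general bounded-degree graphs. We also find, up to constant factors, how many iterations each decentralized strategy needs for parities when $L$ is large. This separates all four strategies without any complexity assumption. The results concern what is possible with some network, and they do not predict the behavior of a particular acoustic model.

Section II sets up the model and states two lemmas. Section III classifies the strategies, and Section IV treats parities. Sections V and VI contain a discussion and a summary. The proofs are in the appendices.

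## II. ADPSGD at Finite Precision

### A. Mathematical Formulation

Examples $(x,y)\in\{0,1\}^n\times\{0,1\}$ are drawn from a distribution $\mathcal D$. A network is a directed acyclic graph with inputs $x_1,\dots,x_n$ and $1$, ReLU hidden units, and a linear output $h_w(x)$. All $p$ edge weights are trained on the loss $\frac12(h_w(x)-y)^2$. The network predicts $1$ when $h_w(x)\ge\frac12$, and its *error* is its probability of misclassification.

Weights lie on a grid $\rho\mathbb Z$, where $1/\rho$ is an integer. Stochastic rounding acts on each coordinate by

$$
[z]=\rho\lfloor z/\rho+U\rfloor ,
$$

with a fresh threshold $U$ uniform on $[0,1)$. It is unbiased and fixes grid points. If two vectors are rounded with the same thresholds, then

$$
\Pr\big([z]\ne[z']\big)\le\|z-z'\|_1/\rho. \tag{1}
$$

There are $L\ge3$ learners, all starting from $w_0$. In iteration $k=0,\dots,K-1$, learner $l$ draws a fresh batch $\xi_k^{(l)}$ of $M$ examples. It computes their gradients at its own model, clips each coordinate to $[-2,2]$, and averages them to obtain $g_k^{(l)}$. Its step is $u_k^{(l)}=[\alpha_kg_k^{(l)}]$. With rounding inserted, Algorithms 1–4 of [1] become

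$$
\text{SDPSGD:}\qquad w_{k+1}=\Big[\frac1L\sum_l\big(w_k-u_k^{(l)}\big)\Big], \tag{2}
$$

$$
\text{D1D:}\qquad w_{k+1}^{(l)}=\Big[\frac1L\sum_jw_k^{(j)}\Big]-u_k^{(l)}, \tag{3}
$$

$$
\text{gossip:}\qquad w_{k+1}^{(l)}=\Big[\sum_j\mathbf T_k(l,j)\,w_k^{(j)}\Big]-u_k^{(l)}. \tag{4}
$$

In (2) and (3), the allreduce delivers the same rounded vector to every learner. In (4), each learner rounds independently, and the matrices $\mathbf T_k$ are doubly stochastic and independent of the data. The output is always $w_{\rm out}=[\frac1L\sum_lw_K^{(l)}]$.

FM is (4) with weight $\frac13$ on the learner itself and on each of its two ring neighbors. RM uses the same weights on a new uniformly random ring at each iteration. The quantity

$$
B=\lceil2\max_k\alpha_k/\rho\rceil
$$

bounds the number of grid steps in one update and measures the effective precision.

### B. Learning at Scale

A *learning problem* is a sequence $(\mathcal P_n)$ of sets of distributions. We use three standard classes.

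- The problem is in $\mathsf{PAC}$ if an algorithm with independent examples runs in time $\mathrm{poly}(n,1/\varepsilon)$ and outputs a circuit of expected error at most $\varepsilon$ for every $\mathcal D\in\mathcal P_n$.
- It is in $\mathsf{SQ}$ if this can be done using only expectations of efficiently computable functions $\psi(x,y)\in[-1,1]$, each supplied to an inverse polynomial tolerance.
- It is in $\mathsf{REP}$ if, given also $\eta>0$, an algorithm $A$ achieves expected error at most $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon,1/\eta)$ and satisfies $\Pr(A(S;r)\ne A(S';r))\le\eta$ for every distribution. Here $S,S'$ are independent samples and $r$ denotes the coins of $A$.

We ignore the exponentially small errors caused by drawing uniform variables from finitely many bits.

A *recipe* consists of a network, $w_0$, $K$, $\rho$ and rational learning rates. It is produced by a randomized generator that does not see the data. Its *cost* is the running time of the generator plus $K+B+1/\rho$. In particular, the cost is at least $p$.

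**Definition.** A strategy learns a problem *at scale* if for every $\gamma>0$ there is a generator with the following property. Given any $n,\varepsilon,M,L$, it produces a recipe of cost at most $\mathrm{poly}(n,1/\varepsilon,M)\,L^\gamma$ whose expected error is at most $\varepsilon$ for every $\mathcal D\in\mathcal P_n$.

The recipe may thus be retuned for each $L$, but its size, duration and precision must grow more slowly than any power of $L$.

### C. The Large-Batch Limit

For a fixed symmetric mixing matrix, join two learners when their entry is positive. Let $v(t)$ be the size of the largest ball of radius $t$ in this graph. Table I assigns to each strategy an *order* $V$ and an *overlap* $d$.

**Table I. Order and overlap after $K$ iterations.**

| Strategy | $V$ | $d$ |
|---|---|---|
| SDPSGD | $1$ | $1$ |
| D1D | $MK$ | $1$ |
| Fixed graph | $M\sum_{t=0}^{K-1}v(t)$ | $v(2K-2)$ |
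| RM | $M3^K$ | $9^K$ |

The first lemma says that for large $L$ the output depends on $\mathcal D$ only through statistics of $V$ examples.

**Lemma 1.** *Fix a recipe, $M$ and $L$. Let $\omega$ collect the mixing matrices and the thresholds used to round global averages. There is a model $w^*(\mathcal D,\omega)$, not depending on the sampled examples, with the following properties.*

*(a) $\Pr\big(w_{\rm out}\ne w^*(\mathcal D,\omega)\big)\le pKB\sqrt{d/L}$.*

*(b) Let $\mathcal D_\pi$ be a random distribution independent of $\omega$, and let $\mathcal D_\emptyset$ be fixed. Suppose that $\mathbb E_\pi|\mathbb E_{\mathcal D_\pi^V}\psi-\mathbb E_{\mathcal D_\emptyset^V}\psi|\le\tau$ for every $[-1,1]$-valued function $\psi$ of $V$ examples. Then*

$$
\Pr\big(w^*(\mathcal D_\pi,\omega)\ne w^*(\mathcal D_\emptyset,\omega)\big)\le pKB\tau .
$$

The proof is in Appendix A. It uses shared rounding thresholds, as in the replicable query algorithm of [13], and it needs no smoothness.

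### D. Private Memory

In (3) and (4), a learner's step is applied after the averaging. A value written into a previously untouched weight is therefore private for one iteration. During that iteration it can be copied into another untouched weight. In this way private information survives indefinitely, even when an allreduce occurs at every step.

To make this precise, define a *protocol* of length $K$ by a common initial state in $\{0,1\}^N$, Boolean circuits $F_1,\dots,F_{K-1}$, and a circuit that interprets a state $s$ as a classifier $\hat h_s$. The states evolve by

$$
s_k^{(l)}=F_k\Big(s_{k-1}^{(l)},\ \xi_{k-1}^{(l)},\ \{s_{k-2}^{(j)}:\mathbf T_{k-1}(l,j)>0\}\Big). \tag{5}
$$

The batch is supplied as an unordered multiset. The third argument is an unordered set, empty for $k=1$. A protocol is *private* if it ignores this argument. The *final state* of learner $l$ is $s_{K-1}^{(l)}$, and states are ordered lexicographically.

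**Lemma 2.** *Let $\Delta\ge2$ be an integer and $\theta=1/(128M^2\Delta)$. Take either a private protocol under (3) or (4), or any protocol under (4) with all nonzero mixing weights at least $1/\Delta$. In time polynomial in $n,M,\Delta$ and the size of the protocol, one can construct a recipe with $K$ iterations, $\alpha_k=\frac18$ and $\rho=\theta/2$ that has the following property for every $L$, all batches and all rounding outcomes.*

*If some state $s$ is the final state of at least $L/\Delta$ learners, then $w_{\rm out}$ computes $\hat h_{\hat s}$ for a state $\hat s\le s$ that is the final state of more than $\theta L$ learners.*

The proof is in Appendix B. Storing a computation in weights under the control of a frozen circuit is the method of [8], [9]. The additional task here is to keep $L$ different computations alive through averaging and to let them communicate.

We will often use the following consequence, valid for any possibly random state $s^*$:

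$$
\max_l\Pr\big(s_{K-1}^{(l)}\ne s^*\big)\le\eta\quad\Longrightarrow\quad\Pr\big(w_{\rm out}\text{ does not compute }\hat h_{s^*}\big)\le\eta/\theta. \tag{6}
$$

Indeed, by Markov's inequality at most $\theta L$ learners deviate from $s^*$, except with probability $\eta/\theta$. Lemma 2 then forces $\hat s=s^*$.

## III. Realization

### A. Allreduce

For SDPSGD the order is $1$, however long training lasts.

**Theorem 1.** *SDPSGD learns a problem at scale if and only if the problem is in $\mathsf{SQ}$.*

This is the large-batch theorem of [9], restated for our networks and rounding. We prove it in Appendix C so that all four strategies are compared in one model.

### B. ADPSGD with Fixed Mixing

The ring is one case of a general result. Call a family $(\mathbf T^{(L)})_{L\ge3}$ *admissible* if the matrices are symmetric, doubly stochastic and rational, have positive diagonal, are computable in time $\mathrm{poly}(L)$, and have all nonzero entries at least $1/\Delta_0$ for a constant integer $\Delta_0\ge2$. Define

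$$
\sigma_L=\min_{t\ge1}\frac{tL}{v(t)}. \tag{7}
$$

This number is small when some learner can reach a sizable fraction of the others in a few hops.

**Theorem 2.** *Consider (4) with a fixed matrix from an admissible family.*

*(a) If $\sigma_L\ge L^\beta$ for some $\beta>0$ and all large $L$, the problems learned at scale are exactly those in $\mathsf{REP}$.*

*(b) If $\sigma_L=L^{o(1)}$, they are exactly those in $\mathsf{PAC}$.*

Part (a) is proved in Appendix D and part (b) in Appendix E. The ring has $\sigma_L=L/3$, so FM learns exactly $\mathsf{REP}$. On vertex-transitive graphs, the criterion can be expressed through the spectral gap $g_L=1-\max_{i\ge2}|\lambda_i(\mathbf T^{(L)})|$ that was studied in [1].

**Corollary 1.** *For an admissible family whose graphs are connected and vertex-transitive, the class is $\mathsf{PAC}$ if $g_L\ge L^{-o(1)}$. It is $\mathsf{REP}$ if $g_L\le L^{-\beta}$ for some $\beta>0$ and all large $L$.*

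Transitivity is needed in the second statement. A balanced binary tree has gap $O(1/L)$, but it has $\sigma_L=O(\log L)$ and falls under Theorem 2(b).

### C. ADPSGD with Random Mixing

Under RM the overlap grows exponentially, so Lemma 1 imposes no restriction after $O(\log L)$ iterations. That many iterations suffice to spread one learner's hypothesis to all the others.

**Theorem 3.** *RM learns a problem at scale if and only if the problem is in $\mathsf{PAC}$. The cost can be taken to be $\mathrm{poly}(n,1/\varepsilon,M,\log L)$.*

The proof is in Appendix E.

### D. ADPSGD with Delay-by-One

Under D1D, each learner can run an entire algorithm in private. However, it enters a global average with weight $1/L$, which is far below the grid step. Only conclusions shared by many learners survive.

**Theorem 4.** *D1D learns a problem at scale if and only if the problem is in $\mathsf{REP}$. For a problem in $\mathsf{REP}$, the generator can ignore $L$, and its recipes also work under (4) with arbitrary doubly stochastic matrices.*

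The proof is in Appendix D.

## IV. Convergence Speed on Parities

For $\pi\in\{0,1\}^n$, let $\mathcal D_\pi$ have $x$ uniform and $y=\pi\cdot x\bmod2$. Given $C$, $M$ and $L$, let $K^*$ be the least number of iterations for which some possibly random recipe with $p,B\le n^C$ has expected error at most $\frac14$ on every $\mathcal D_\pi$.

**Theorem 5.** *There is an absolute constant $C_0$ such that the following holds for each $C\ge C_0$ and all large $n$. If $1\le M\le n/2$ and $n^{4C+5}\le L\le2^n$, then*

$$
K^*_{\rm RM}=\Theta\Big(\log\frac nM\Big),\qquad K^*_{\rm FM}=\Theta\Big(\sqrt{\frac nM}\Big),\qquad K^*_{\rm D1D}=\Theta\Big(\frac nM\Big),\qquad K^*_{\rm SDPSGD}\ge\frac{\sqrt L}{10\,n^{2C}} .
$$

*More generally, an admissible family with vertex-transitive graphs has $K^*=\Theta(K_0)$ for all large $n$, where $K_0$ is the least $K$ with $M\sum_{t<K}v(t)\ge n$. The implied constants are absolute.*

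The proof is in Appendix F. Each decentralized strategy succeeds once a single learner can have been influenced by about $n$ examples. At $L=2^n$ and constant $M$, allreduce needs $2^{n/2-o(n)}$ iterations or more, while delay-by-one needs only $\Theta(n)$ with the same number of allreduces per iteration.

## V. Discussion

Table II collects the results.

**Table II. The four strategies in the model of Section II.** The last column assumes the conditions of Theorem 5 and constant $M$.

| Strategy | Problems learned at scale | Iterations for parities |
|---|---|---|
| SDPSGD | $\mathsf{SQ}$ | at least $\sqrt L/\mathrm{poly}(n)$ |
| D1D | $\mathsf{REP}$ | $\Theta(n)$ |
| FM | $\mathsf{REP}$ | $\Theta(\sqrt n)$ |
| RM | $\mathsf{PAC}$ | $\Theta(\log n)$ |

Learning power is not monotone in the speed of consensus. D1D mixes fastest and FM slowest, yet they learn the same class, and FM is the faster of the two on parities. Sparse mixing gives a neighbor's message enough weight to be read and written again at full strength. A global average does not.

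Parities under the uniform distribution are in $\mathsf{REP}$ but not in $\mathsf{SQ}$ [10], [13], so the advantage over allreduce is unconditional. For the remaining inclusion, Bun and Zhandry [17] showed that if secure order-revealing encryption with strongly correct comparison exists, then some class is efficiently PAC learnable but has no efficient approximately differentially private learner. Replicable learners convert efficiently into such private learners [14], so $\mathsf{REP}\ne\mathsf{PAC}$ under that assumption. None of our theorems depends on it.

Theorem 4 transfers every efficient replicable learner to ADPSGD. An example is the parity learner for arbitrary input distributions in [16]. Conversely, every hardness result for $\mathsf{REP}$ limits D1D and FM.

The model has limits. Some bound on precision is necessary, since exponentially fine arithmetic makes SGD universal at every polynomial batch size [9]. Our lower bounds use stochastic rounding specifically, and they take effect when $L$ is polynomially larger than $p$, which is beyond current practice. Our upper bounds use constructed networks with special initializations. Stragglers and variable delays are not treated.

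## VI. Summary

We characterized what four distributed training strategies can learn with clipped gradients, stochastic rounding and a cost per learner subpolynomial in the number of learners. Allreduce corresponds to statistical queries, delay-by-one and fixed ring mixing to replicable algorithms, and random mixing to all efficient learning algorithms. With sufficiently many learners, the optimal iteration counts for parities separate all four. In this model, evaluating gradients at different local models gives an advantage over allreduce that no choice of network, initialization or learning rates can remove.

## Appendix A. The Large-Batch Limit

We prove Lemma 1. Put $a_0=w_0$, and let $a_1,\dots,a_R=w_{\rm out}$ be the rounded global averages of the run.

- For SDPSGD, $R=K$ and $a_j=w_j$.
- For D1D, $R=K$ and $a_j=[\frac1L\sum_lw_j^{(l)}]$.
- For gossip, $R=1$, and the only global average is the output.

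Let $B'=KB/R$. Every vector submitted to the $j$-th average is within $B'\rho$ of $a_{j-1}$ in each coordinate. In the first two cases the vector is $a_{j-1}-u_{j-1}^{(l)}$. For gossip the claim follows by induction on $k$, because averaging and rounding preserve any interval with endpoints on the grid.

Condition on the mixing matrices. For prescribed values $a_{<j}$, consider the run in which the earlier global averages are overwritten by these values. Let $Z_j^{(l)}(a_{<j})$ be the vector that learner $l$ then submits to the $j$-th average. Let $\bar Z_j$ be its mean over $l$, and put $\mu_j(\mathcal D,a_{<j})=\mathbb E\bar Z_j(a_{<j})$.

Call the batch and private thresholds of learner $i$ in iteration $k$ the *item* $(i,k)$. Items are independent.

- Under SDPSGD and D1D, $Z_j^{(l)}$ depends only on the items of learner $l$.
- On a fixed graph, it depends only on items $(i,k)$ with $\mathrm{dist}(i,l)\le K-1-k$. Learners at distance more than $2K-2$ share no item.
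- Under RM, it depends on fewer than $3^K$ items, and each item affects fewer than $3^K$ learners.

In all cases, $Z_j^{(l)}$ is independent of $Z_j^{(l')}$ for all but at most $d$ values of $l'$. Each coordinate of $\bar Z_j$ therefore has variance at most $(B'\rho)^2d/L$, which gives

$$
\mathbb E\|\bar Z_j-\mu_j\|_1\le pB'\rho\sqrt{d/L}. \tag{8}
$$

Define $a_0^*=w_0$ and $a_j^*=[\mu_j(\mathcal D,a^*_{<j})]$, using the thresholds $U_j$ of the $j$-th real average. Set $w^*=a_R^*$.

If the sequences $a$ and $a^*$ first differ at $j$, then $\bar Z_j(a^*_{<j})$ and $\mu_j(\mathcal D,a^*_{<j})$ are rounded differently by $U_j$. The values $a^*_{<j}$ are independent of the items and of $U_j$. By (1) and (8), this event has probability at most $pB'\sqrt{d/L}$. Summing over $j$ proves (a).

For (b), each coordinate of $\mu_j(\mathcal D,a_{<j})-a_{j-1}$ has the form

$$
B'\rho\,\mathbb E_{\mathcal D^V}\psi , \tag{9}
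$$

where $|\psi|\le1$ and $\psi$ does not depend on $\mathcal D$. For the decentralized strategies, obtain $\psi$ by averaging out the private thresholds, renumbering the at most $V$ examples that affect learner $l$, and averaging over $l$. For SDPSGD, unbiased rounding shows that $\mu_j-a_{j-1}$ is $-\alpha_{j-1}$ times the expected clipped gradient of one example.

Along the sequence $a^*$ for $\mathcal D_\emptyset$, the functions $\psi$ at stage $j$ do not depend on $\pi$ or $U_j$. By (1) and (9), the sequences for $\mathcal D_\pi$ and $\mathcal D_\emptyset$ first differ at $j$ with probability at most $pB'\tau$. Summing over $j$ proves (b). ∎

## Appendix B. Running a Protocol in the Weights

We prove Lemma 2.

**A linear sketch.** The following combines the codes of [18] with the minimum estimator of [19]. Let $q\ge N/\theta$ be a prime of polynomial magnitude. For $z\in\{0,1\}^N$, put $P_z(t)=\sum_iz_it^{i-1}$ over $\mathbb F_q$, and define the codeword

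$$
\mathcal C(z)=\{(t,P_z(t),i,z_i):t\in\mathbb F_q,\ 1\le i\le N\}.
$$

The *sketch* of a measure $\mu$ on $\{0,1\}^N$ is the array $Y(c)=\mu\{z:c\in\mathcal C(z)\}$, which has $2Nq^2$ entries.

*Claim.* Suppose that $\mu$ has total mass at most $1$ and $\|\tilde Y-Y\|_\infty\le\theta$. From $\tilde Y$ one can compute in polynomial time a list that contains every $z$ with $\mu(z)>4\theta$ and no $z$ with $\mu(z)\le\theta$. One also obtains each listed mass to within $2\theta$.

Distinct polynomials $P_z$ agree at fewer than $N$ points. By averaging over $t$, every $z$ has a point $t_z$ with

$$
\mu\{z'\ne z:P_{z'}(t_z)=P_z(t_z)\}\le N/q\le\theta .
$$

Hence $\hat\mu(z)=\min_t\tilde Y(t,P_z(t),1,z_1)$ lies in $[\mu(z)-\theta,\ \mu(z)+2\theta]$. For each pair $(t,b)\in\mathbb F_q^2$, form a candidate string whose $i$-th bit $e$ maximizes $\tilde Y(t,b,i,e)$. If $\mu(z)>4\theta$, the pair $(t_z,P_z(t_z))$ produces $z$, since each correct bit scores more than $3\theta$ and each incorrect bit at most $2\theta$. Listing the candidates with $\hat\mu>3\theta$ proves the claim.

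We use one such sketch for states and another for inputs $x$.

**Cells.** Let $\kappa=1/(2M)$. A cell $c$ consists of the units

$$
\mathrm{mem}_c=\mathrm{ReLU}(\lambda_c\cdot1),\qquad
\mathrm{ctl}_c=\mathrm{ReLU}(2b_c-1),\qquad
\mathrm{gate}_c=\mathrm{ReLU}(\lambda'_c\,\mathrm{mem}_c-2\,\mathrm{ctl}_c).
$$

Here $b_c\in\{0,1\}$ is supplied by a controller, and initially $\lambda_c=\lambda'_c=1$. The cell is *open* if $b_c=0$ and *closed* otherwise. The output of the network is

$$
h_w(x)=\sum_co_c\,\mathrm{gate}_c+\mathrm{ReLU}(2b_{\rm out}-1),
$$

where $b_{\rm out}$ is one more controller bit. The numerical coefficients in these formulas are also trainable weights, shown at their initial values.

There is one block of cells for each $k<K$. Its *data cells* have $o_c=1$. They comprise one pilot cell and one cell for each entry of the two sketches. Every data cell has a twin with $o_c=-1$, which opens and closes with it. The block also has an offset cell with $o_c=-\kappa$.

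**The controller.** For positive $\lambda_c$ on the grid and an integer $j$,

$$
\mathbf 1[\lambda_c\ge j\rho]=\mathrm{ReLU}(\mathrm{mem}_c/\rho-j+1)-\mathrm{ReLU}(\mathrm{mem}_c/\rho-j).
$$

AND and NOT are each computed by one ReLU with integer weights. So any Boolean circuit acting on $x$ and on values $\lambda_c\in[\frac34,\frac54]$ can serve as the controller, at polynomial cost.

Our controller first sets $k$ to the number of pilots with $\lambda_c>1$. If $k<K$, it sets $b_{\rm out}=0$ and computes the state $s_k$ from blocks $k-1$ and $k-2$, as described below. In block $k$ it opens the pilot, the offset cell, the input cells in $\mathcal C(x)$, the state cells in $\mathcal C(s_k)$, and the twins of the opened data cells. It closes all other cells.

**Invariant.** We claim that every local model at iteration $k$ has these properties:

1. Only the weights $\lambda_c,\lambda'_c,o_c$ in blocks before $k$ differ from their initial values.
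2. They differ by at most $\frac14$.
3. The pilots of those blocks exceed $1$.

This holds for $k=0$. Assume it at $k<K$. A closed gate has preactivation at most $(5/4)^2-2<0$, and an open gate has value $1$. Twins cancel, so $h_w(x)=-\kappa$.

Every path from the controller to the output passes through a unit with strictly negative preactivation. This unit is $\mathrm{ctl}_c$ for an open cell, $\mathrm{gate}_c$ for a closed cell, and the last ReLU for $b_{\rm out}$. No gradient flows through such a unit, and its outgoing edges have zero gradient as well. The only nonzero derivatives therefore belong to open cells:

$$
\frac{\partial h}{\partial\lambda_c}=\frac{\partial h}{\partial\lambda'_c}=o_c,\qquad\frac{\partial h}{\partial o_c}=1 .
$$

The residual $y-h_w(x)=y+\kappa$ lies in $[\kappa,\frac32]$. Thus clipping is inactive and no weight moves by more than $\frac14$. Up to a rounding error of at most $\rho$, the value $\lambda_c$ of a data cell rises by

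$$
\frac1{8M}\sum_{(x,y)\in\xi_k^{(l)}}(y+\kappa)\,\mathbf 1[c\text{ is open on }x]. \tag{10}
$$

Denote the value of (10) for the pilot by $A_k^{(l)}$. It lies in $[\frac1{16M},\frac3{16}]$, and both endpoints are on the grid. Averaging and rounding preserve intervals with grid endpoints, and they leave unchanged any weight on which all learners agree. This proves the invariant at $k+1$. For the same reason, it holds for $w_{\rm out}$ with $k=K$.

**Decoding.** All learners agreed on block $k-1$ before it was written. At iteration $k$, that block of learner $l$ therefore contains only the learner's own increments.

Its state cells hold the sketch of a point mass $A_{k-1}^{(l)}>4\theta$ at $s_{k-1}^{(l)}$, so the claim recovers this state. Its input cells hold the sketch of the measure

$$
\mu(x)=\frac{2Mn_1(x)+n(x)}{16M^2},
$$

where $n(x)\le M$ counts the occurrences of $x$ in the batch and $n_1(x)$ counts those labeled $1$. Every positive mass exceeds $4\theta$, and $2\theta<1/(32M^2)$. The claim thus determines the integer $2Mn_1(x)+n(x)$, and with it the whole labeled multiset.

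Under (4), block $k-2$ has been averaged once since it was written. Up to an error of $2\rho=\theta$, its state cells hold the sketch of the measure that puts mass $\mathbf T_{k-1}(l,j)A_{k-2}^{(j)}$ at $s_{k-2}^{(j)}$ for each $j$. If the nonzero mixing weights are at least $1/\Delta$, every positive mass is at least $1/(16M\Delta)>4\theta$. The list is then exactly the third argument of (5). A private protocol omits this step. In either case the controller can apply $F_k$ to obtain $s_k^{(l)}$.

**Output.** When $k=K$, the controller closes all cells, decodes the state cells of block $K-1$, takes the least listed state $\hat s$, and sets $b_{\rm out}=\hat h_{\hat s}(x)$. In $w_{\rm out}$, these cells hold, to within $\theta$, the sketch of the measure with mass $A_{K-1}^{(l)}/L$ at each $s_{K-1}^{(l)}$. A state held by at least $L/\Delta$ learners has mass above $4\theta$ and is listed. A listed state has mass above $\theta$, so it is held by more than $\theta L$ learners. ∎

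## Appendix C. Allreduce and Statistical Queries

We prove Theorem 1. Suppose that SDPSGD learns a problem at scale. Take $M=1$ and $\gamma=1/12$, so that $p,K,B\le QL^{1/12}$ for some $Q=\mathrm{poly}(n,1/\varepsilon)$. Choose a polynomially large $L\ge(Q^3/\varepsilon)^4$. By Lemma 1(a), the model $w^*$ has expected error at most $2\varepsilon$.

Computing $w^*$ requires only the $pK$ expectations (9), which are efficiently computable statistical queries. Ask them with tolerance $\tau=\varepsilon/(2pKB)$. For each coordinate of each step, the probability that some valid answer changes the rounding is at most $2B\tau$. The resulting SQ algorithm has expected error at most $3\varepsilon$.

Conversely, take an SQ algorithm. By expanding query values in binary, we may assume that its queries are Boolean. For such a query,

$$
\mathbb E\psi(x,y)=\mathbb E\psi(x,0)+\mathbb E\,y\psi(x,1)-\mathbb E\,y\psi(x,0).
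$$

It therefore suffices to estimate $\mathbb E(y+\kappa)\varphi(x)$ for Boolean functions $\varphi$ and for $\kappa\in\{\frac12,1\}$, since these two values determine $\mathbb E\varphi(x)$ and $\mathbb E\,y\varphi(x)$.

Use the cells of Appendix B with $\alpha_k=\frac18$ and $\rho=\frac1{16}$. Each block has a pilot, one data cell that opens when $\varphi(x)=1$, their twins, and an offset cell for the required $\kappa$. Residuals lie in $[\frac12,2]$, so the invariant holds as before. After an iteration of (2), the data cell gives an unbiased estimate $8(\lambda_c-1)\in[0,2]$ of the desired expectation, and it never changes again.

By Hoeffding's inequality, polynomially many repetitions answer all queries within tolerance, except with probability $\varepsilon$. This holds for all $M$ and $L$. The controller runs the SQ algorithm on these answers, using coins fixed by the generator, and finally evaluates its hypothesis. ∎

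## Appendix D. The Replicable Class

We prove Theorem 4 and Theorem 2(a).

**Private samples.** The generator draws independent uniform indices $i_k\in\{1,\dots,M\}$ and builds them into the protocol. From its batch in iteration $k$, each learner keeps the $i_k$-th example in sorted order. A uniformly chosen member of a batch has law $\mathcal D$. Each single learner therefore obtains an i.i.d. sample from $\mathcal D$, independent of the generator's other coins. Conditionally on all the generator's coins, the samples of different learners are independent and identically distributed.

**From replicable algorithms to training.** Let $A$ have expected error at most $\varepsilon$ and replicability parameter $\eta$. The generator also draws the coins $r$ of $A$. Each learner privately collects a sample $S^{(l)}$ and ends in the state $A(S^{(l)};r)$.

Let $s^*(r)$ be a most likely value of $A(S;r)$ given $r$. The probability that two independent draws coincide is at most the largest point probability. Hence

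$$
\Pr\big(A(S;r)\ne s^*(r)\big)\le\Pr\big(A(S;r)\ne A(S';r)\big)\le\eta .
$$

In particular, $\hat h_{s^*(r)}$ has expected error at most $\varepsilon+\eta$. Apply (6) with $\Delta=2$ and $\eta=\varepsilon\theta$. The trained network has expected error at most $3\varepsilon$. The protocol is private and does not involve $L$, so the recipe works under (3) and under every instance of (4).

**From training to replicable algorithms.** Suppose that the strategy learns a problem at scale, and take $M=1$. Then $p,K,B\le QL^\gamma$ with $Q=\mathrm{poly}(n,1/\varepsilon)$.

For D1D, take $\gamma=1/12$. The bound in Lemma 1(a) is at most $Q^3L^{-1/4}$. Under the hypothesis of Theorem 2(a), definition (7) gives

$$
\frac dL\le\frac{v(2K)}L\le\frac{2K}{\sigma_L}\le2KL^{-\beta}
$$

for large $L$. With $\gamma=\beta/16$, the bound in Lemma 1(a) is at most $2Q^4L^{-\beta/4}$.

In either case some $L=\mathrm{poly}(n,1/\varepsilon,1/\eta)$ makes the bound at most $\eta/2$. Let $A$ run the generator, simulate all $L$ learners in exact rational arithmetic, and output the resulting classifier. This takes polynomial time and has expected error at most $\varepsilon$. Two executions with the same coins share the recipe and $\omega$. For every $\mathcal D$, both return $w^*(\mathcal D,\omega)$ with probability at least $1-\eta$. ∎

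## Appendix E. The Full Class

We prove Theorem 3, Theorem 2(b) and Corollary 1. A problem learned at scale is in $\mathsf{PAC}$, because a run with $L=3$ and $M=1$ can be simulated efficiently. For the converse, let $A$ be an efficient learner with expected error at most $\varepsilon$.

**Tickets.** Using private samples as in Appendix D, learner $l$ runs $A$ to obtain a hypothesis $\hat h^{(l)}$. It counts the mistakes of $\hat h^{(l)}$ on $\lceil\varepsilon^{-2}\ln(2L/\varepsilon)\rceil$ further examples. Its *ticket* is this count, written with a fixed number of bits, followed by the description of $\hat h^{(l)}$. By Hoeffding's inequality and a union bound, all $L$ empirical errors are accurate to $\varepsilon$, except with probability $\varepsilon$.

A *hop* consists of two iterations of (5). In the first, each learner keeps its state. In the second, it receives its neighbors' states and takes the least one, including its own.

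Fix a learner $l_0$. Suppose that, except with probability $\varepsilon$, the hops leave at least $L/\Delta$ learners with one common ticket no larger than the original ticket of $l_0$. Lemma 2 then returns a genuine ticket whose count is at most that of $l_0$. When all empirical errors are accurate, its hypothesis has error at most that of $\hat h^{(l_0)}$ plus $2\varepsilon$. The expected error is thus at most $5\varepsilon$. It remains to arrange this event.

**Random mixing.** We use the moment calculation of [1, Appendix B]. For a random ring matrix, $\mathbb E\,\mathbf T^{\mathsf T}\mathbf T$ has diagonal entries $\frac13$ and off-diagonal entries $\frac2{3(L-1)}$. Hence $\mathbb E\|\mathbf Tz\|^2\le\|z\|^2/3$ for $z\perp\mathbf 1$. The product $\mathbf\Pi$ of the independent matrices used in $t$ hops therefore satisfies

$$
\mathbb E\big\|\mathbf\Pi-\mathbf 1\mathbf 1^{\mathsf T}/L\big\|_F^2\le L\,3^{-t}.
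$$

A zero entry of $\mathbf\Pi$ contributes $L^{-2}$ to this squared norm. With $t=\lceil\log_3(L^3/\varepsilon)\rceil$, all entries are positive except with probability $\varepsilon$. In that case every learner holds the least ticket. Taking $\Delta=3$ proves Theorem 3.

**Fixed mixing.** Let $\bar\sigma\ge\sigma_L$ be an integer. By (7), there is a learner $l_0$ whose ball of radius $\bar\sigma$ contains at least $L/\bar\sigma$ learners. We choose a random radius, as in the partitioning method of [20].

The generator draws $j$ uniformly from $\{1,\dots,J\}$, where $J=\lceil\varepsilon^{-1}\ln L\rceil$, and prescribes $t=(2j-1)\bar\sigma$ hops. Learner $l$ ends with the least ticket in $\mathrm{Ball}(l,t)$. For every $l\in\mathrm{Ball}(l_0,\bar\sigma)$,

$$
\mathrm{Ball}\big(l_0,2(j-1)\bar\sigma\big)\subseteq\mathrm{Ball}(l,t)\subseteq\mathrm{Ball}\big(l_0,2j\bar\sigma\big).
$$

If the least ticket of the outer ball occurs in the inner ball, all these learners end with that ticket. Put $n_j=|\mathrm{Ball}(l_0,2j\bar\sigma)|$. The tickets are exchangeable and independent of $j$, so this fails with probability at most

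$$
\frac1J\sum_{j=1}^J\Big(1-\frac{n_{j-1}}{n_j}\Big)\le\frac1J\sum_{j=1}^J\ln\frac{n_j}{n_{j-1}}\le\frac{\ln L}J\le\varepsilon .
$$

Take $\Delta=\max(\bar\sigma,\Delta_0)$. The cost is a fixed polynomial in $n,1/\varepsilon,M,\bar\sigma$ and $\log L$. Since $\sigma_L=L^{o(1)}$, for any $\gamma'>0$ the generator may use $\bar\sigma=\lceil c_{\gamma'}L^{\gamma'}\rceil$ with a suitable constant $c_{\gamma'}$. Choosing $\gamma'$ small enough proves Theorem 2(b).

**The spectral gap.** Let $D$ be the diameter. Taking $t=D$ in (7) gives $\sigma_L\le D$. All entries of $\mathbf T^t$ are positive once $(1-g_L)^t<1/L$, so $D\le1+g_L^{-1}\ln L$. This proves the first statement of Corollary 1.

In a vertex-transitive graph, all balls of radius $t$ have the same size. At least $D/(3t)$ disjoint ones can be centered along a shortest path of length $D$. Thus $\sigma_L\ge D/3$.

Simple random walk on a connected vertex-transitive graph of degree $k$ satisfies $1-\lambda_2\ge1/(2kD^2)$ [21, Ch. 13]. Comparing Dirichlet forms gives $1-\lambda_2(\mathbf T)\ge1/(2\Delta_0D^2)$. The positive diagonal gives $\lambda_{\min}(\mathbf T)\ge-1+2/\Delta_0$. Hence $g_L\ge1/(18\Delta_0\sigma_L^2)$, and the second statement follows from Theorem 2(a). ∎

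## Appendix F. Iteration Counts for Parities

We prove Theorem 5. Put $\nu=n/M\ge2$ and $W(K)=\sum_{t<K}v(t)$.

**Lower bounds.** Let $\pi$ be uniform, and let $\mathcal D_\emptyset$ be uniform on all pairs $(x,y)$. We use the usual Fourier argument for parities; compare [10], [11]. For a nonempty set $I\subseteq\{1,\dots,V\}$, put

$$
\chi_{\pi,I}=\prod_{i\in I}(-1)^{y_i+\pi\cdot x_i}.
$$

These functions are distinct characters, so they are orthonormal under $\mathcal D_\emptyset^V$. The density of $\mathcal D_\pi^V$ with respect to $\mathcal D_\emptyset^V$ is $1+\sum_I\chi_{\pi,I}$. For $|\psi|\le1$, the inequalities of Cauchy–Schwarz and Bessel give

$$
\mathbb E_\pi\big|\mathbb E_{\mathcal D_\pi^V}\psi-\mathbb E_{\mathcal D_\emptyset^V}\psi\big|\le2^{-n}\sum_{\pi,I}|\langle\psi,\chi_{\pi,I}\rangle|\le2^{(V-n)/2}.
$$

A classifier independent of $\pi$ has average error at least $\frac12-2^{-n-1}$. Apply this to $w^*(\mathcal D_\emptyset,\omega)$ and use both parts of Lemma 1. Every recipe then has average error at least

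$$
\frac12-2^{-n-1}-pKB\Big(\sqrt{d/L}+2^{(V-n)/2}\Big). \tag{11}
$$

For SDPSGD we have $V=d=1$ and $2^{-n/2}\le L^{-1/2}$. An error of at most $\frac14$ forces

$$
(1+\sqrt2)\,n^{2C}K/\sqrt L\ge\tfrac14-2^{-n-1},
$$

which gives the stated bound for large $n$.

For the other strategies, Table I gives $K\le V$ and $d\le V^2$, using $v(2t)\le v(t)^2$. If $V\le n/2$, the last term of (11) is at most $n^{2C+1}(n/\sqrt L+2^{-n/4})=o(1)$. Success therefore requires $V>n/2$.

- For D1D, this means $K>\nu/2$.
- For RM, it means $3^K>\nu/2$. Since also $K\ge1$, we get $K=\Omega(\log\nu)$.
- For a fixed graph, it means $W(2K)\ge2W(K)>\nu$, so $K\ge K_0/2$.

On the ring, $W(K)=K^2$ in the relevant range, so $K_0=\lceil\sqrt\nu\,\rceil$.

**Upper bounds.** Each learner gathers the examples from at least $2\nu$ different batches and solves for $\pi$ by Gaussian elimination. The solution is its final state. The choice of batches is independent of their contents, and $2n$ uniform vectors fail to span $\mathbb F_2^n$ with probability at most $2^{-n}$. A hop now replaces a learner's set of examples by the union of its own and its neighbors' sets.

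Under D1D, each learner privately stores $\lceil2\nu\rceil$ batches. This takes $O(\nu)$ iterations.

On a vertex-transitive graph, each learner stores $2K_0$ batches and then performs $K_0-1$ hops. It obtains $2K_0\,v(K_0-1)\ge2W(K_0)\ge2\nu$ batches in $O(K_0)$ iterations. The states have polynomial length, because $2\le K_0\le n$ and $v(K_0-1)\le\Delta_0v(K_0-2)\le\Delta_0\nu$.

Under RM, each learner stores one batch and performs $t=\lceil\log_3(2\nu)\rceil$ hops, so that $3^t\le6n$. Trace the sources of one learner backward through the independent rings. Their number triples at each hop unless two of them lie within ring distance $2$. For a given pair this has probability at most $4/(L-1)$. The learner thus obtains $3^t$ different batches, except with probability

$$
\sum_{i<t}\frac{9^i}2\cdot\frac4{L-1}\le\frac{9n^2}{L-1}.
$$

In every case, each learner ends in the state $\pi$ except with probability $\eta\le2^{-n}+9n^2/(L-1)$. Apply (6) with a constant $\Delta$. Since $M\le n$ and $L\ge n^5$, the trained network computes the parity exactly with probability $1-o(1)$. The protocols have size bounded by a fixed polynomial in $n$, and $B=64M^2\Delta$. Hence $p,B\le n^{C_0}$ for an absolute constant $C_0$ and all large $n$. ∎
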